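# LONG STEPS IN A PREDICTOR-CORRECTOR ALGORITHM FOR GENERALIZED NONLINEAR MIXED QUASIVARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Xia, Liu and Kang studied a three-step predictor-corrector method for mixed quasivariational inequalities with partially relaxed strongly monotone mappings and a skew-symmetric bifunction. Their step sizes $(\mu,\beta,\rho)$ range over an open cube whose side is the classical forward-backward bound. We determine the exact convergence region when the three steps are comparable (a ratio of at most $1.65$ suffices), and for all positive steps when the forward operator is affine. In both cases the region is given by the closed ball circumscribed about the cube, with one vertex removed. In particular, one or two of the steps may exceed the classical bound, although no operator is assumed to be a gradient. The convergence is weak in a Hilbert space, provided the bifunction defines a maximal monotone operator, and strong in finite dimensions under continuity assumptions.

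**AMS Subject Classification:** 47J20, 49J40, 47H05

**Key Words:** mixed quasivariational inequality, predictor-corrector method, forward-backward splitting, cocoercive operator, periodic step sizes, hyperdominant matrix

## 1. Introduction

The auxiliary principle replaces a variational inequality by a sequence of simpler ones, each depending on a step size. Following Ding [7], Zhao, Xia, Liu and Kang [14] analysed a method that uses three steps $\mu,\beta,\rho$ in turn. Their theorem is finite dimensional and requires
$$0<\mu,\beta,\rho<\frac1{2\kappa},$$
where $\kappa$ is the sum of two constants of partially relaxed strong monotonicity.

After a change of variables, this method is forward-backward splitting with a $1/(4\kappa)$-cocoercive operator. The bound above is then the classical one, and weak convergence in Hilbert spaces under this bound is well known; see Zhu and Marcotte [15] for the finite dimensional theory, and [2], [6] for Hilbert spaces. For a constant step the bound cannot be improved.

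Larger parameters have been justified in other settings. Giselsson [8] allows steps below twice the bound, at the price of under-relaxing the iteration. Grimmer [9], Altschuler and Parrilo [1], and Bok and Altschuler [3] use very long steps in convex minimization, through inequalities for function values. Closest to our condition is the work of Combettes and Madariaga [5]. They allow random relaxation parameters beyond the classical range, provided that these are independent of the iterates and that the Fejér coefficient has nonnegative expectation. These results do not cover a deterministic cycle of step sizes for operators without a potential.

In this paper we leave the iteration of [14] unchanged and replace the cube by the condition
$$2\kappa(\mu^2+\beta^2+\rho^2)\le\mu+\beta+\rho,\qquad(\mu,\beta,\rho)\ne\frac1{2\kappa}(1,1,1).\tag{1.1}$$
The inequality describes the ball circumscribed about the cube. We show that (1.1) is always necessary for convergence on all problems. We prove that it is sufficient when the steps are comparable, when the forward operator is affine, and when each long step is compensated by the next one. The last case includes the whole cube. Sufficiency for the remaining triples with a nonlinear forward operator is left open.

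The proof uses the hyperdominant multipliers of Zames and Falb [13] and Willems and Brockett [12], and a continuation argument in the spirit of Megretski and Rantzer [11]. Such tools were applied to first-order algorithms by Lessard, Recht and Packard [10]. Our contribution is an explicit multiplier that remains valid up to and on the sphere bounding (1.1).

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $T,A:H\to2^H$ have nonempty values. We are also given $N:H\times H\to H$, $g:H\to H$ and $\varphi:H\times H\to\mathbb R$. The problem of [14] is to find $x\in H$, $u\in T(x)$ and $v\in A(x)$ such that
$$\langle N(u,v),g(y)-g(x)\rangle+\varphi(g(y),g(x))-\varphi(g(x),g(x))\ge0,\quad\forall y\in H.\tag{2.1}$$

**Definition 2.1.** The mapping $N$ is *$g$-partially relaxed strongly monotone* in its first argument with respect to $T$, with constant $\alpha>0$, if
$$\langle N(u,w)-N(u',w),g(z)-g(y)\rangle\ge-\alpha\|g(x)-g(z)\|^2$$
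for all $x,y,z,w\in H$, $u\in T(x)$ and $u'\in T(y)$. The property for the second argument and $A$ is analogous.

**Definition 2.2.** The bifunction $\varphi$ is *skew-symmetric* if $\varphi(\xi,\xi')+\varphi(\xi',\xi)\le\varphi(\xi,\xi)+\varphi(\xi',\xi')$ for all $\xi,\xi'\in H$.

Our first assumption is the following.

**(H1)** The mapping $g$ is bijective, $\varphi$ is skew-symmetric, and (2.1) has a solution. The mapping $N$ is $g$-partially relaxed strongly monotone in its two arguments with respect to $T$ and $A$, with constants $\alpha$ and $\gamma$.

Put $\kappa=\alpha+\gamma$ and define
$$B(g(x))=\frac{N(u,v)}{2\kappa}\qquad(u\in T(x),\ v\in A(x)),$$
$$P\xi=\{a\in H:\ \varphi(\xi',\xi)-\varphi(\xi,\xi)\ge2\kappa\langle a,\xi'-\xi\rangle\ \ \forall\xi'\in H\}.$$

**Lemma 2.1.** *Under* (H1), *$P$ is monotone, $B$ is single-valued, and*
$$\|B\xi-B\xi'\|^2\le2\langle B\xi-B\xi',\xi-\xi'\rangle,\quad\forall\xi,\xi'\in H.\tag{2.2}$$
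*A triple $(x,u,v)$ with $u\in T(x)$, $v\in A(x)$ solves* (2.1) *if and only if $0\in(P+B)g(x)$.*

*Proof.* Let $b,b'$ be any values of $B$ at $\xi,\xi'$. Changing one argument of $N$ at a time gives $2\langle b-b',\xi''-\xi'\rangle\ge-\|\xi-\xi''\|^2$ for all $\xi''\in H$. The choice $\xi''=\xi-(b-b')$ yields $\|b-b'\|^2\le2\langle b-b',\xi-\xi'\rangle$. This proves single-valuedness and (2.2). Monotonicity of $P$ follows by adding two of its defining inequalities and using skew-symmetry. Finally, (2.1) says that $-Bg(x)\in Pg(x)$. □

Our second assumption is the following.

**(H2)** Either $P$ is maximal monotone, or $H$ is finite dimensional and $\varphi$ is continuous.

The second alternative is the setting of [14]. The first holds, for instance, if $\varphi$ is continuous and convex in its first variable, because $I+P$ is then surjective [4].

We use these standard facts [2]:

- Every monotone operator has a maximal monotone extension.
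- The resolvents of a maximal monotone operator are everywhere defined and nonexpansive.
- If $P$ is maximal monotone and $B$ satisfies (2.2), then the graph of $P+B$ is sequentially closed in the weak × strong topology.
- (Opial's lemma.) A sequence converges weakly to a point of a nonempty set if its distance to each point of the set converges and all its weak sequential cluster points lie in the set.

By (2.2), $I-B$ is nonexpansive. Hence $I-\lambda B$ has Lipschitz constant $\max\{1,2\lambda-1\}$ for $\lambda>0$.

Write $\ell^2=\ell^2(\mathbb Z;H)$ and $(\nabla U)_k=U_{k+1}-U_k$. By a *multiplier* we mean a real symmetric matrix $(M_{ij})_{i,j\in\mathbb Z}$ with $\sup_i\sum_j|M_{ij}|<\infty$. It acts boundedly on $\ell^2$, and
$$\langle U,MV\rangle=\sum_i\Big(\sum_jM_{ij}\Big)\langle U_i,V_i\rangle-\sum_{i<j}M_{ij}\langle U_i-U_j,V_i-V_j\rangle.\tag{2.3}$$

**Definition 2.3.** A multiplier is *hyperdominant* if its off-diagonal entries are nonpositive and its row sums are nonnegative.

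## 3. Main Results

Given $x\in H$, $u\in T(x)$, $v\in A(x)$ and a step $t>0$, the auxiliary problem asks for $w\in H$ such that
$$\langle tN(u,v)+g(w)-g(x),g(y)-g(w)\rangle+t\varphi(g(y),g(w))-t\varphi(g(w),g(w))\ge0,\quad\forall y\in H.\tag{3.1}$$

**Algorithm 3.1** ([14]). Choose $x_0\in H$. For $n\ge0$:

1. Let $y_n$ solve (3.1) with $x=x_n$, $t=\mu$ and any $u_n\in T(x_n)$, $v_n\in A(x_n)$.
2. Let $z_n$ solve (3.1) with $x=y_n$, $t=\beta$ and any elements of $T(y_n)$, $A(y_n)$.
3. Let $x_{n+1}$ solve (3.1) with $x=z_n$, $t=\rho$ and any elements of $T(z_n)$, $A(z_n)$.

Put $(\xi_{3n},\xi_{3n+1},\xi_{3n+2})=(g(x_n),g(y_n),g(z_n))$, and extend $(\lambda_0,\lambda_1,\lambda_2)=2\kappa(\mu,\beta,\rho)$ periodically. The algorithm becomes
$$\xi_{k+1}=\xi_k-\lambda_k(b_k+a_{k+1}),\tag{3.2}$$
$$b_k=B\xi_k,\qquad a_{k+1}\in P\xi_{k+1}\qquad(k\ge0).\tag{3.3}$$

**Remark 3.1.** In [14] consecutive selections are also restricted in terms of the Hausdorff metric. By Lemma 2.1 this has no effect on $x_n,y_n,z_n$. If $P$ is maximal monotone, the iterates exist and are unique. Otherwise we assume, as in [14], that they exist.

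Up to and including Theorem 3.1, $P$ is any maximal monotone operator and $B:H\to H$ is any operator satisfying (2.2) such that $P+B$ has a zero. The sequence $(\lambda_k)_{k\in\mathbb Z}$ is positive and has period $m$. We call $k$ *long* if $\lambda_k>1$, and we put
$$h_k=\lambda_k(1-\lambda_k),\qquad\bar h=\frac1m\sum_{k=0}^{m-1}h_k,\qquad L_k=\max\{1,2\lambda_k-1\}.$$
In this notation (1.1) reads
$$\bar h\ge0,\qquad\lambda\not\equiv1.\tag{3.4}$$

Given a zero $\xi^*$, we may replace $\xi_k,b_k,a_k$ by $\xi_k-\xi^*$, $b_k-B\xi^*$, $a_k+B\xi^*$ and translate the operators accordingly. Then $B0=0\in P0$. We call this *normalizing at $\xi^*$*. It does not change the vectors
$$\delta_k=b_{k+1}-b_k,\qquad\varepsilon_k=a_{k+1}-a_k,\qquad d_k=b_k+a_{k+1},\qquad w_k=a_k+b_k.$$

We have $\xi_{k+1}+\lambda_ka_{k+1}=\xi_k-\lambda_kb_k$, $w_{k+1}=d_k+\delta_k$ and $w_k=d_k-\varepsilon_k$. Thus (3.2) alone gives
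$$\|\xi_{k+1}\|^2-\|\xi_k\|^2+h_k\|b_k\|^2+\lambda_k^2\|a_{k+1}\|^2=-\lambda_k\langle b_k,2\xi_k-b_k\rangle-2\lambda_k\langle a_{k+1},\xi_{k+1}\rangle,\tag{3.5}$$
$$\|w_{k+1}\|^2-\|w_k\|^2=2\langle\delta_k+\varepsilon_k,d_k\rangle+\|\delta_k\|^2-\|\varepsilon_k\|^2,\tag{3.6}$$
$$d_{k+1}-d_k=\delta_k+\varepsilon_{k+1}.\tag{3.7}$$

The first lemma reduces convergence to one estimate on the long steps.

**Lemma 3.1.** *Let* (3.2)–(3.4) *hold, and suppose that*
$$\sum_{k\ge1,\ k\text{ long}}\|\delta_k\|^2<\infty.\tag{3.8}$$
*Then $\xi_k$ converges weakly to a zero $\bar\xi$ of $P+B$, while $b_k\to B\bar\xi$ and $w_k\to0$ strongly. If $\bar h>0$, then also $\sum_k\|w_k\|^2<\infty$.*

*Proof.* By (2.2) and monotonicity, for $k\ge1$,
$$s_k:=-2\langle\delta_k,d_k\rangle-\|\delta_k\|^2/\lambda_k\ge0,\qquad\langle\varepsilon_k,d_k\rangle\le0.$$
So (3.6) gives
$$\|w_{k+1}\|^2+s_k+\|\varepsilon_k\|^2+(\lambda_k^{-1}-1)\|\delta_k\|^2\le\|w_k\|^2.$$
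By (3.8), the series $\sum s_k$, $\sum\|\varepsilon_k\|^2$ and $\sum_{\lambda_k\ne1}\|\delta_k\|^2$ converge.

Suppose that $\lambda_k=1$, and write $r=\lambda_{k+1}$. Applied to $\xi_k$ and $\xi_{k+2}$, inequality (2.2) reads
$$\|\delta_k+\delta_{k+1}\|^2+2\langle\delta_k+\delta_{k+1},d_k+rd_{k+1}\rangle\le0.$$
By (3.7), this is the same as
$$r\|\delta_k+\varepsilon_{k+1}\|^2+\|\delta_{k+1}-\varepsilon_{k+1}\|^2\le(1+r)\big(s_k+s_{k+1}+\|\delta_{k+1}\|^2/r+\|\varepsilon_{k+1}\|^2\big).$$
Hence square summability of $\delta$ passes from the residue class of $k+1$ modulo $m$ to that of $k$. Since $\lambda\not\equiv1$, we obtain $\sum_k\|\delta_k\|^2<\infty$.

Now normalize at an arbitrary zero $\xi^*$. Choose a periodic sequence $\theta_k\ge0$ with $\theta_k-\theta_{k-1}=h_k-\bar h$, and set $E_k=\|\xi_k\|^2+\theta_{k-1}\|b_k\|^2$. The right side of (3.5) is nonpositive. Since $\langle\delta_k,d_k\rangle\le0$, we also have
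$$\|b_{k+1}\|^2-\|b_k\|^2\le\|\delta_k\|^2-2\langle\delta_k,a_{k+1}\rangle.$$
Young's inequality therefore gives a constant $C$ such that
$$E_{k+1}\le E_k-\bar h\|b_k\|^2-\tfrac12\lambda_k^2\|a_{k+1}\|^2+C\|\delta_k\|^2.$$
Thus $E_k$ converges, $(\xi_k)$ is bounded, and $\sum(\|a_k\|^2+\bar h\|b_k\|^2)<\infty$. This proves the last assertion of the lemma.

For fixed $j$, since $a_k\to0$ and $\delta_k\to0$,
$$\xi_k-\xi_{k+jm}=j(\lambda_0+\dots+\lambda_{m-1})b_k+o(1)\qquad(k\to\infty).$$
The left side is bounded independently of $j$, so $b_k\to0$. Hence $w_k\to0$ and $\|\xi_k\|$ converges.

In the original coordinates, $b_k\to B\xi^*$ and $\|\xi_k-\xi^*\|$ converges, for every zero $\xi^*$. Since $w_k\in(P+B)\xi_k$, all weak sequential cluster points are zeros. Opial's lemma completes the proof. □

To establish (3.8), we move the deficit $-h_k$ of a long step to its neighbours. Call an $m$-periodic real sequence $(c_k)$ a *transfer* if
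$$c_k(h_k-c_k)\ge0,\qquad\sigma_k:=h_k-c_k+c_{k-1}\ge0\qquad(k\in\mathbb Z).$$
Given a transfer, put $\tau_k=c_k/\lambda_k$ and $\Lambda=\operatorname{diag}(\lambda_k)$, and define
$$M_1=\Lambda+\nabla^*\operatorname{diag}(\tau_k)\nabla,\qquad M_1'=\operatorname{diag}(\lambda_{k-1}),$$
$$M_2=\nabla^*\Lambda^{-1}M_1\Lambda^{-1}\nabla,\qquad M_2'=\nabla^*\Lambda^{-1}\nabla.$$
Write
$$\nu_k=\lambda_k+\tau_k+\tau_{k-1},\qquad\pi_k=\frac{\nu_k}{\lambda_k^2},\qquad t_k=-\frac{\tau_k}{\lambda_k\lambda_{k+1}},\qquad\omega_k=\pi_k-t_k-t_{k-1}.$$
The entries of $M_1$ and $M_2$ on or above the diagonal that can be nonzero are
$$\begin{gathered}(M_1)_{kk}=\nu_k,\qquad(M_1)_{k,k+1}=-\tau_k,\\(M_2)_{kk}=\pi_k+\pi_{k-1}-2t_{k-1},\qquad(M_2)_{k,k+1}=-\omega_k,\qquad(M_2)_{k,k+2}=-t_k.\end{gathered}\tag{3.9}$$
The $k$th row sums of $M_1,M_1',M_2,M_2'$ are $\lambda_k,\lambda_{k-1},0,0$, respectively.

A *formal trajectory* is a triple $\xi,b,a\in\ell^2$ that satisfies (3.2) for all $k\in\mathbb Z$; condition (3.3) is not required. For multipliers $M,M'$ we define on formal trajectories the quadratic form
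$$\Phi[M,M']=-\langle b,M(2\xi-b)\rangle-2\langle a,M'\xi\rangle,$$
and we put $\Phi_i=\Phi[M_i,M_i']$.

**Lemma 3.2.** *For each transfer there is $C>0$ such that, on all formal trajectories,*
$$\Phi_1\ge0,\qquad\Phi_2\ge0,\qquad\sum_{k\text{ long}}\|\delta_k\|^2\le C(\Phi_1+\Phi_2).$$

*Proof.* For $U,V\in\ell^2$ let
$$Q(U,V)=\sum_k\Big[h_k\|U_k\|^2+\|V_k\|^2+\tau_k\big\langle(\nabla U)_k,(\nabla U)_k+2\lambda_kU_k+2V_k\big\rangle\Big].$$
Using $2\langle(\nabla U)_k,U_k\rangle=\|U_{k+1}\|^2-\|U_k\|^2-\|(\nabla U)_k\|^2$, we find
$$Q(U,V)=\sum_k\Big[\sigma_k\|U_k\|^2+\|V_k+\tau_k(\nabla U)_k\|^2+\frac{c_k(h_k-c_k)}{\lambda_k^2}\|(\nabla U)_k\|^2\Big]\ge0.\tag{3.10}$$
Summing (3.5) over $\mathbb Z$ and using $\nabla\xi=-\Lambda d$ gives $\Phi_1=Q\big(b,(\lambda_ka_{k+1})_k\big)$.

Next put $\zeta=\Lambda^{-1}\delta$. Then
$$\begin{aligned}\Phi_2&=\langle\zeta,M_1(2d+\zeta)\rangle+2\langle\varepsilon,d\rangle\\&=\sum_k\Big[2\langle\delta_k+\varepsilon_k,d_k\rangle+\lambda_k\|\zeta_k\|^2+\tau_k\big\langle(\nabla\zeta)_k,(\nabla\zeta)_k+2(\nabla d)_k\big\rangle\Big].\end{aligned}$$
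By (3.7) and the sum of (3.6) over $\mathbb Z$, this equals $Q\big(\zeta,(\varepsilon_{k+1})_k\big)$. So both forms are nonnegative.

Let $R_k=a_{k+1}+\tau_k\zeta_k$ and $R_k'=\varepsilon_{k+1}+\tau_k(\nabla\zeta)_k$. By (3.10), $\sum\lambda_k^2\|R_k\|^2\le\Phi_1$ and $\sum\|R_k'\|^2\le\Phi_2$. Moreover,
$$(\tau_{k-1}-\tau_k)\zeta_k=R'_{k-1}-R_k+R_{k-1}.$$
If $k$ is long, then $h_k\le c_k\le0$ and $c_{k-1}\ge c_k-h_k\ge0$. Since $h_k<0$, the numbers $c_k,c_{k-1}$ are not both zero. Hence $\tau_{k-1}>\tau_k$, and the estimate follows by periodicity. □

The next lemma passes from formal trajectories to the actual iterates, which need not be square summable.

**Lemma 3.3.** *Let $B0=0\in P0$. Suppose that multipliers $M,M'$ and constants $C,\eta>0$ satisfy:*

(i) *$\sum_{k\text{ long}}\|\delta_k\|^2\le C\,\Phi[M,M']$ on all formal trajectories;*

(ii) *$\langle b,M(2\xi-b)\rangle\ge0$ whenever $\xi\in\ell^2$ and $b_k=B\xi_k$ for all $k$;*

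(iii) *$M'$ is hyperdominant with row sums at least $\eta$, and $\sum_{j\ge1}|M'_{1j}|L_1\cdots L_{j-1}<\infty$.*

*Then every sequence generated by* (3.2)–(3.3) *satisfies* (3.8). *Condition* (ii) *holds whenever $M$ is hyperdominant.*

*Proof.* The last statement follows from (2.2) and (2.3).

Fix $i\ge1$, a pair $p_i\in P\xi_i$, and a bounded positive sequence $(e_k)_{k\in\mathbb Z}$. Consider the regularized iteration
$$\xi_{k+1}=\xi_k-\lambda_k(B\xi_k+p_{k+1}+e_{k+1}\xi_{k+1}),\qquad p_{k+1}\in P\xi_{k+1}\quad(k\ge i).\tag{3.11}$$
It is well defined because $P$ is maximal monotone. Taking the inner product with $\xi_{k+1}$ gives
$$(1+\lambda_ke_{k+1})\|\xi_{k+1}\|\le L_k\|\xi_k\|.\tag{3.12}$$

Suppose for the moment that this sequence is square summable. Set $\xi_k=p_k=0$ for $k<i$, and $b_k=B\xi_k$ for all $k$. Put $a_k=p_k+e_k\xi_k$ for $k\ne i$, and $a_i=-\xi_i/\lambda_{i-1}$. This defines a formal trajectory, and $p\in\ell^2$.

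Let $f=a_i-p_i-e_i\xi_i$ and $E=\operatorname{diag}(e_k)$. Since $p_k\in P\xi_k$ for all $k$, formula (2.3) gives $\langle p,M'\xi\rangle\ge0$. Together with (i) and (ii), this yields
$$0\le C^{-1}\sum_{k\text{ long}}\|\delta_k\|^2\le-2\langle E\xi,M'\xi\rangle+2\|f\|\,\|(M'\xi)_i\|.\tag{3.13}$$
By (2.3) we also have $\langle\xi,M'\xi\rangle\ge\eta\|\xi\|^2$.

Call $e>0$ *good* if (3.11) with $e_k\equiv e$ is square summable for every $i\ge1$ and every starting pair. By (3.12), all large $e$ are good.

Let $e'$ be good, put $\chi=\eta/(2\|M'\|)\in(0,\frac12]$, and let $(1-\chi)e'\le e\le e'$. For $n\ge i$ take $e_k=e$ if $k\le n$ and $e_k=e'$ if $k>n$. The resulting sequence is square summable because $e'$ is good. Furthermore,
$$\langle E\xi,M'\xi\rangle\ge(e'\eta-\chi e'\|M'\|)\|\xi\|^2=\tfrac12e'\eta\|\xi\|^2.$$
By (3.13), $\|\xi\|\le2\|f\|\,\|M'\|/(e'\eta)$. This bound is independent of $n$, and the terms up to index $n$ are those of the iteration with constant parameter $e$. So $e$ is good. Since $\chi$ is independent of $e'$, every $e>0$ is good.

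Finally, take a sequence generated by (3.2)–(3.3). Let $\xi^e$ be given by (3.11) with $i=1$, starting pair $(\xi_1,a_1)$ and $e_k\equiv e\in(0,1]$. By (3.12) and (3.13),
$$\sum_{k\ge1,\ k\text{ long}}\|B\xi^e_{k+1}-B\xi^e_k\|^2\le2C\|f\|\,\|\xi_1\|\sum_{j\ge1}|M'_{1j}|L_1\cdots L_{j-1}.$$
The right side is bounded independently of $e$. We have
$$\xi^e_{k+1}=(I+\lambda_kP)^{-1}\big(\xi^e_k-\lambda_kB\xi^e_k-\lambda_ke\,\xi^e_{k+1}\big).$$
So (3.12) and induction show that $\xi_k^e\to\xi_k$ as $e\to0$, for each $k$. Fatou's lemma gives (3.8). □

We now turn to three steps on the sphere. Let $m=3$, $\bar h=0$ and $\lambda\not\equiv1$. After a cyclic relabelling we may assume that $\lambda_0>1\ge\lambda_2$. Define
$$(c_0,c_1,c_2)=\begin{cases}(-h_1,\,0,\,h_2)&\text{if }\lambda_1\le1,\\(0,\,h_1,\,-h_0)&\text{if }\lambda_1>1.\end{cases}\tag{3.14}$$
This is a transfer. Indeed, all $\sigma_k$ vanish, and the only product $c_k(h_k-c_k)$ that can be nonzero is $h_1h_2\ge0$ in the first case and $h_0h_1>0$ in the second.

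In general, neither $M_1$ nor $M_2$ is hyperdominant. We correct the signs of their entries by averaging over all periods.

**Lemma 3.4.** *Let $m=3$, $\bar h=0$, $\lambda\not\equiv1$ and $\min_k\lambda_k\ge2/3$. Then there are hyperdominant multipliers $M,M'$ satisfying* (i) *and* (iii) *of Lemma* 3.3.

*Proof.* Use the transfer (3.14) and put $K=9/2$. We claim that $L_0L_1L_2\le5/3$ and that there is $\vartheta\in[0,\frac12]$ such that, for all $k$,
$$\pi_k+\pi_{k-1}-2t_{k-1}\le K\nu_k,\tag{3.15}$$
$$\omega_k-K\tau_k\ge0,\qquad\vartheta(\omega_k-K\tau_k)+t_{k+1}\ge0,\tag{3.16}$$
$$\omega_k+\frac{9\vartheta}{1-\vartheta}\,\tau_k+\vartheta t_{k+1}>0\quad\text{if }\tau_k<0.\tag{3.17}$$

Write $s=\lambda_2\in[\frac23,1]$ and $q=h_2\le2/9$. The formulas below show that in both cases of (3.14),
$$\nu_0\ge1,\qquad\nu_1>0,\qquad0<\nu_2\le1,\qquad0\le\tau_2\le1-s,\qquad t_0,t_1\ge0.$$
Hence $\pi_0+\pi_2-2t_2\le\nu_0+\frac94+1\le K\nu_0$, which is (3.15) for $k=0$. Since $\pi_k\le\frac94\nu_k$, the other two instances of (3.15) will follow from
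$$\pi_0\le\tfrac94\nu_1,\qquad\pi_1\le\tfrac94\nu_2.\tag{3.18}$$

*Case 1: $\lambda_1\le1$.* Write $l=\lambda_0$, $r=\lambda_1$, $p=h_1\le2/9$ and $V=(1-s)/s\le1/2$. Then $l(l-1)=p+q\le4/9$. So $l\le4/3$ and $L_0L_1L_2=2l-1\le5/3$. We have
$$(\tau_0,\tau_1,\tau_2)=\Big(-\frac pl,\,0,\,1-s\Big),\qquad(t_0,t_1,t_2)=\Big(\frac{1-r}{l^2},\,0,\,-\frac Vl\Big),$$
$$\nu_0=l-\frac pl+1-s=2-s+\frac ql,\qquad\nu_1=r-\frac pl,\qquad\nu_2=1.$$
Since $\nu_0\le l+1-s=l^2+(1-s)^2-p$, we get
$$\pi_0\le1+\max\{0,\tfrac19-p\}\le1+\tfrac94(\tfrac29-p)=\tfrac94(\tfrac23-p)\le\tfrac94\nu_1.$$
Also $\pi_1\le1/r\le3/2$. This proves (3.18).

For $k=2$, (3.16) holds because $t_0\ge0$ and $\omega_2\ge s^{-2}\ge K(1-s)$. The last inequality follows from $s^2(1-s)\le4/27$.

For $k=1$, the identity $l-p/l=1+q/l$ gives
$$l\omega_1=\frac lr-\frac p{r^2}-\frac p{lr}=1+\frac q{lr}.$$
Choose $\vartheta=V/(l\omega_1)\le1/2$. Then $\vartheta\omega_1+t_2=0$, so (3.16) holds.

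For $k=0$, use $1-s\ge2V/3$, $q\ge4V/9$, $l\le4/3$ and $r\ge2/3$ to obtain
$$l\omega_0=V+\frac{1-s+r}l+\frac q{l^2}\ge\frac12+\frac{7V}4.$$
As $\tau_0\le0$ and $t_1=0$, this gives (3.16). The same bounds and $r^2(1-r)\le4/27$ give
$$\frac{9p\vartheta}{1-\vartheta}=\frac{9r^2(1-r)V}{r(1-V)+q/l}\le\frac{4V}{2-V}\le\frac{8V}3<\frac12+\frac{7V}4.$$
This proves (3.17).

*Case 2: $\lambda_1>1$.* Write $\lambda_0=1+X$ and $\lambda_1=1+Y$. Then $X(1+X)+Y(1+Y)=q\le2/9$, so $L_0L_1L_2=(1+2X)(1+2Y)\le(11/9)^2<5/3$. We have
$$(\tau_0,\tau_1,\tau_2)=\Big(0,\,-Y,\,\frac{X(1+X)}s\Big),\qquad(t_0,t_1,t_2)=\Big(0,\,\frac Y{(1+Y)s},\,-\frac X{s^2}\Big),$$
$$\nu_0=1+X+\tau_2,\qquad\nu_1=1,\qquad\nu_2=s+\tau_2-Y\ge s-q=s^2.$$
Thus $\pi_0\le1+\tau_2\le4/3$ and $\pi_1\le1\le\frac94\nu_2$, which proves (3.18). Choose $\vartheta=X/s^2\le q/s^2\le1/2$.

For $k=0$, (3.16) holds because $\tau_0=0$, $\omega_0=\pi_0-t_2>0$ and $t_1\ge0$.

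For $k=2$, it holds because $t_0=0$ and
$$s(\omega_2-K\tau_2)\ge1+\frac{\tau_2-Y}s-Y-Ks\tau_2\ge1-\frac52Y-\frac72s\tau_2\ge1-\frac72q>0.$$

For $k=1$, we have $\omega_1=(1+Y)^{-2}-t_1\ge1-\frac72Y$. So $\omega_1-K\tau_1\ge1$, and (3.16) follows from $t_2=-\vartheta$. Moreover, $Y\le\frac29-X\le\frac29(1-2\vartheta)$ and $(1-2\vartheta)/(1-\vartheta)\le1-\vartheta$. The left side of (3.17) is therefore at least
$$1-\tfrac79(1-2\vartheta)-2\vartheta(1-\vartheta)-\vartheta^2=\tfrac29(1-2\vartheta)+\vartheta^2>0.$$
The claim is proved in both cases.

*Construction of the multipliers.* Let $S$ be the shift by three places on $\ell^2$, and let $\Psi=\sum_{j\in\mathbb Z}\vartheta^{|j|}S^j$, with $0^0=1$. The symbol of $\Psi$ is a Poisson kernel, so
$$\frac{1-\vartheta}{1+\vartheta}\,I\le\Psi\le\frac{1+\vartheta}{1-\vartheta}\,I.$$
By (3.17) we can choose $C_0>K(1+\vartheta)/(1-\vartheta)$ such that
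$$\omega_k+(C_0-K)\tau_k+\vartheta t_{k+1}\ge0\quad\text{if }\tau_k<0.\tag{3.19}$$
Define
$$M=C_0M_1+\Psi(M_2-KM_1),\qquad M'=C_0M_1'+\Psi(M_2'-KM_1').$$
These matrices are symmetric, since $\Psi$ commutes with $3$-periodic matrices. Their $k$th row sums are $\lambda_k$ and $\lambda_{k-1}$, respectively, multiplied by the positive number $C_0-K(1+\vartheta)/(1-\vartheta)$.

Every entry of $M_2'-KM_1'$ is nonpositive, because $\lambda_k^{-1}+\lambda_{k-1}^{-1}\le3\le K\lambda_{k-1}$. So $M'$ is hyperdominant. Also $|M'_{ij}|=O(2^{-|i-j|/3})$ and $L_0L_1L_2<2$. This proves (iii), whichever cyclic labelling is used.

By (3.9), the off-diagonal entries of $M$ are, up to symmetry,
$$M_{k,k+3j}=\vartheta^{|j|}(\pi_k+\pi_{k-1}-2t_{k-1}-K\nu_k)\qquad(j\ne0),$$
$$M_{k,k+1+3j}=-\Big[C_0\tau_k\mathbf 1_{\{j=0\}}+\vartheta^{|j|}(\omega_k-K\tau_k)+\vartheta^{|j+1|}t_{k+1}\Big]\qquad(j\in\mathbb Z).$$
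The entries of the first kind are nonpositive by (3.15). For $j\le-1$ the bracket is nonnegative by (3.16). The same condition gives
$$\omega_k-K\tau_k+\vartheta t_{k+1}\ge(1-\vartheta^2)(\omega_k-K\tau_k)\ge0.$$
This settles $j\ge1$, and also $j=0$ when $\tau_k\ge0$. The remaining case is (3.19). So $M$ is hyperdominant.

It remains to prove (i). Choose $\eta_0>0$ so small that $G_1=(C_0-\eta_0)I-K\Psi$ and $G_2=\Psi-\eta_0I$ are positive semidefinite. Their square roots commute with all bounded operators that commute with $S$, and so map formal trajectories to formal trajectories. Therefore
$$\Phi[M,M']=\eta_0(\Phi_1+\Phi_2)+\sum_{i=1}^2\Phi_i\big(G_i^{1/2}\xi,\,G_i^{1/2}b,\,G_i^{1/2}a\big)\ge\eta_0(\Phi_1+\Phi_2).$$
Lemma 3.2 now gives (i). □

**Theorem 3.1.** *Let $P$ be maximal monotone, let $B$ satisfy* (2.2), *and let $P+B$ have a zero. Let $(\lambda_k)$ be a positive sequence of period $m$ satisfying* (3.4). *Assume one of the following:*

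(a) *$m=3$ and $2(\lambda_0^2+\lambda_1^2+\lambda_2^2)\le3(\lambda_0+\lambda_1+\lambda_2)\min_k\lambda_k$;*

(b) *$m=3$ and $B$ is affine;*

(c) *$h_k+h_{k+1}\ge0$ for every long $k$.*

*Then, from every starting point, the sequence $\xi_{k+1}=(I+\lambda_kP)^{-1}(\xi_k-\lambda_kB\xi_k)$ converges weakly to a zero $\bar\xi$ of $P+B$. Moreover, $B\xi_k\to B\bar\xi$ and $w_k\to0$ strongly. If $\bar h>0$, then $\sum_k\|w_k\|^2<\infty$.*

*Proof.* Normalize at a zero. By Lemma 3.1 it suffices to prove (3.8).

Assume (c). No two consecutive indices are long, and $c_k=\min\{h_k,0\}$ is a transfer for which all $t_k\ge0$. If $k$ is long, then
$$\omega_k=\frac{\lambda_{k+1}+h_k}{\lambda_k^2\lambda_{k+1}},\qquad\omega_{k+1}=\frac{\lambda_{k+1}+h_k}{\lambda_k\lambda_{k+1}^2}.$$
Both numbers are positive, since $\lambda_{k+1}+h_k\ge\lambda_{k+1}-h_{k+1}=\lambda_{k+1}^2$. For every other index, $\omega_k=1/\lambda_k$. So for small $\eta_0>0$ the banded multipliers $M=\eta_0M_1+M_2$ and $M'=\eta_0M_1'+M_2'$ are hyperdominant with positive periodic row sums. Lemmas 3.2 and 3.3 give (3.8).

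Now assume (a) or (b). If the three steps are equal, they are less than $1$, and (3.8) is trivial. Otherwise put
$$\theta=\frac{\lambda_0^2+\lambda_1^2+\lambda_2^2}{\lambda_0+\lambda_1+\lambda_2}\le1,$$
and replace $(P,B,\lambda)$ by $(\theta P,\theta B,\lambda/\theta)$. The iterates are unchanged, (2.2) still holds, and long indices remain long. It therefore suffices to prove (3.8) for the new data, for which $\bar h=0$ and $\lambda\not\equiv1$.

Under (a), the new steps are at least $2/3$, so Lemmas 3.4 and 3.3 apply.

Under (b), use the transfer (3.14). At most one residue class has $c_k<0$, and there $|c_k|\le\min\{-h_k,h_{k+1}\}$. For such $k$,
$$|c_k|(\lambda_k+\lambda_{k+1})\le\lambda_kh_{k+1}-\lambda_{k+1}h_k=\lambda_k\lambda_{k+1}(\lambda_k-\lambda_{k+1})\le\lambda_k^2\lambda_{k+1}.$$
That is, $|\tau_k|(\lambda_k^{-1}+\lambda_{k+1}^{-1})\le1$. The Cauchy–Schwarz inequality gives
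$$|\tau_k|\,\|U_{k+1}-U_k\|^2\le\lambda_k\|U_k\|^2+\lambda_{k+1}\|U_{k+1}\|^2.$$
These pairs $\{k,k+1\}$ are disjoint. Hence $M_1$ is positive semidefinite, and so is $M_2$.

Take $M=M_1+M_2$ and $M'=M_1'+M_2'$. Condition (i) of Lemma 3.3 is Lemma 3.2, and (iii) is clear. After normalization $B$ is bounded and linear, so its componentwise action commutes with $M$ and with $M^{1/2}$. With $U=M^{1/2}\xi$ we obtain
$$\langle b,M(2\xi-b)\rangle=\sum_k\langle BU_k,2U_k-BU_k\rangle\ge0.$$
This is (ii), and Lemma 3.3 gives (3.8). □

We return to problem (2.1).

**Theorem 3.2.** *Let $\alpha,\gamma,\mu,\beta,\rho>0$ and $\kappa=\alpha+\gamma$.*

(1) *Assume* (H1), (H2), (1.1) *and one of the following:*

- (a) *$2(\mu^2+\beta^2+\rho^2)\le3(\mu+\beta+\rho)\min\{\mu,\beta,\rho\}$;*
- (b) *the operator $B$ of Lemma* 2.1 *is affine;*
- (c) *$2\kappa(t^2+t'^2)\le t+t'$ for each pair $(t,t')\in\{(\mu,\beta),(\beta,\rho),(\rho,\mu)\}$ with $t>1/(2\kappa)$.*

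*Then, for any sequences generated by Algorithm* 3.1, *there is $\bar x\in H$ such that $g(x_n)$, $g(y_n)$ and $g(z_n)$ converge weakly to $g(\bar x)$. For all $\bar u\in T(\bar x)$ and $\bar v\in A(\bar x)$, the triple $(\bar x,\bar u,\bar v)$ solves* (2.1), *and $N(u_n,v_n)\to N(\bar u,\bar v)$ strongly.*

*If $H$ is finite dimensional and $g$ is continuous, then $x_n,y_n,z_n\to\bar x$. If, in addition, $T$ and $A$ have compact values and are continuous in the Hausdorff metric, then $(u_n,v_n)$ is bounded and all its cluster points lie in $T(\bar x)\times A(\bar x)$.*

(2) *If* (1.1) *fails, there is a problem in $H=\mathbb R^2$ satisfying* (H1) *and* (H2), *with $g=I$, $\varphi=0$ and linear $T,A,N$, for which $(x_n)$ diverges from every $x_0\ne0$.*

*Proof.* (1) If $P$ is maximal monotone, the first assertions follow from Lemma 2.1 and Theorem 3.1.

Otherwise $H$ is finite dimensional and $\varphi$ is continuous, so $P$ has closed graph. Apply Theorem 3.1 to a maximal monotone extension of $P$, for which $(\xi_k)$ is still the generated sequence. We obtain $\xi_k\to\bar\xi$ and $a_k\to-B\bar\xi$. Since $a_k\in P\xi_k$, it follows that $-B\bar\xi\in P\bar\xi$. Lemma 2.1 applies with $\bar x=g^{-1}(\bar\xi)$.

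A continuous bijection of a finite dimensional space is a homeomorphism, by invariance of domain. This gives $x_n,y_n,z_n\to\bar x$. Under the last hypothesis, the distance from $(u_n,v_n)$ to the compact set $T(\bar x)\times A(\bar x)$ tends to zero.

(2) Identify $\mathbb R^2$ with $\mathbb C$, and let $B$ be multiplication by $1-e^{i\psi}$. Then (2.2) holds with equality. Put $T(x)=\{2\alpha Bx\}$, $A(x)=\{2\gamma Bx\}$ and $N(u,v)=u+v$. We have
$$2\langle B(x-y),z-y\rangle=\|B(x-y)\|^2+2\langle B(x-y),z-x\rangle\ge-\|z-x\|^2,$$
so (H1) holds, with solution $0$. Writing $\varsigma=|1-e^{i\psi}|^2$, we find
$$\|x_{n+1}\|^2=\|x_n\|^2\prod_{k=0}^2(1-\varsigma h_k)=\|x_n\|^2\big(1-3\bar h\varsigma+O(\varsigma^2)\big).$$
If $\bar h<0$, the factor exceeds $1$ for small $\psi\ne0$, so $\|x_n\|\to\infty$. If $\lambda\equiv1$, the choice $\psi=\pi$ gives $x_{n+1}=-x_n$. □

**Remark 3.2.** Condition (c) is vacuous on the cube $(0,1/(2\kappa))^3$, so Theorem 3.2 contains the convergence of $(x_n)$ in [14, Theorem 3.1].

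Condition (a) involves only the ratios of the steps. It holds whenever the largest step is at most $1.65$ times the smallest. It also holds for every triple satisfying (1.1) whose steps are all at least $1/(3\kappa)$. For example, $2\kappa(\mu,\beta,\rho)$ may be
$$\Big(\frac43,\frac23,\frac23\Big)\qquad\text{or}\qquad\Big(\frac{11}{10},\frac{11}{10},\frac23\Big).$$
Under (a), and for all positive steps within the class (b), condition (1.1) is thus necessary and sufficient for convergence on all problems. Note that (b) places no further restriction on $\varphi$.

**Remark 3.3.** For $m=2$, condition (c) of Theorem 3.1 follows from (3.4). The rotations used above show that (3.4) is necessary for the convergence of $(\xi_k)$ for every period. Hence (3.4) is the exact criterion for two-step cycles, for all positive steps and all $P,B$ as in Theorem 3.1. For three steps and nonlinear $B$, we have not decided whether (1.1) suffices when both (a) and (c) fail.

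**Remark 3.4.** Theorem 3.1 of [14] also asserts that $(u_n)$ and $(v_n)$ converge. This can fail even under the selection rule used there, which is why we state a result on cluster points.

To see this, take $H=\mathbb R$, $g=I$, $\varphi=0$, $N(u,v)=v$, $A(x)=\{x\}$, $\alpha=\gamma=1/4$, $\mu=\beta=\rho=1/2$ and $x_0=1$. Then $x_n=8^{-n}$. Let $T(x)=[-1,2+f(x)]$, where $f$ is continuous, $|f|\le1$ and $f(x_n)=(-1)^n/(n+1)$. The selections $u_n=\sin\big(\sum_{j=1}^n1/j\big)$ satisfy $|u_{n+1}-u_n|\le1/(n+1)$, which is less than the Hausdorff distance between $T(x_{n+1})$ and $T(x_n)$. They do not converge.

## References

[1] J.M. Altschuler, P.A. Parrilo, Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule, *J. ACM*, **72** (2025).

[2] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham (2017).

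[3] J. Bok, J.M. Altschuler, Accelerating proximal gradient descent via silver stepsizes, arXiv:2412.05497.

[4] P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.*, **6** (2005), 117-136.

[5] P.L. Combettes, J.I. Madariaga, A geometric framework for stochastic iterations, arXiv:2504.02761.

[6] P.L. Combettes, I. Yamada, Compositions and convex combinations of averaged nonexpansive operators, *J. Math. Anal. Appl.*, **425** (2015), 55-70.

[7] X.P. Ding, Predictor-corrector iterative algorithms for solving generalized mixed variational-like inequalities, *Appl. Math. Comput.*, **152** (2004), 855-865.

[8] P. Giselsson, Nonlinear forward-backward splitting with projection correction, *SIAM J. Optim.*, **31** (2021), 2199-2226.

[9] B. Grimmer, Provably faster gradient descent via long steps, *SIAM J. Optim.*, **34** (2024), 2588-2608.

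[10] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.*, **26** (2016), 57-95.

[11] A. Megretski, A. Rantzer, System analysis via integral quadratic constraints, *IEEE Trans. Automat. Control*, **42** (1997), 819-830.

[12] J.C. Willems, R.W. Brockett, Some new rearrangement inequalities having application in stability analysis, *IEEE Trans. Automat. Control*, **13** (1968), 539-549.

[13] G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control*, **6** (1968), 89-108.

[14] Y. Zhao, Z. Xia, Z. Liu, S.M. Kang, Iterative algorithm for generalized nonlinear mixed quasivariational inequalities, *Int. J. Pure Appl. Math.*, **17**, No. 2 (2004), 207-216.

[15] D.L. Zhu, P. Marcotte, Co-coercivity and its role in the convergence of iterative schemes for solving variational inequalities, *SIAM J. Optim.*, **6** (1996), 714-726.
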